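# On reducing identification of languages to classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Wiehagen and Zeugmann (1997) obtained classifiers from informant learners with a bounded number of mind changes, and Jain (2001) showed that their result fails for texts. We give a connection between the two tasks that holds for texts, for arbitrary classes of r.e. languages, and in both directions. Colour the grammars arbitrarily with $k$ colours. A classifier reads the colouring and data about a language, and must converge to the colour of some grammar for that language. We show that a class is identifiable in the limit from texts iff one classifier does this for all colourings with four colours. Three colours do not suffice, whereas two suffice for informants. To preserve a bound of $m$ mind changes, $2^{\Theta(2^m)}$ colours are necessary and sufficient. Variants of the problem characterize vacillatory and behaviourally correct identification from texts. Finally, identification in the limit from informants reduces, language by language, to classification into two disjoint classes. For texts there is no such reduction to any finite number of disjoint classes.

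## 1 Introduction

A learner in the model of Gold (1967) receives the elements of an unknown language one after another. Such a presentation is called a *text*. After each element the learner conjectures a grammar, and it identifies the language if its conjectures settle on one correct grammar. The classes that a single learner can identify in this way form the family **TxtEx**. If the non-elements are presented as well, the presentation is an *informant*, and the resulting family is **InfEx**.

A classifier reads the same kind of data, but has only finitely many answers to choose from. Some classes of languages are fixed in advance, and the classifier must settle on one that contains its input. This model is due to Wiehagen and Smith (1995) and Smith, Wiehagen and Zeugmann (1997). Case, Kinber, Sharma and Stephan (2004) compared several forms of it with learning, and Jain and Stephan (2007) used classifiers to split learnable classes.

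Smith, Wiehagen and Zeugmann (1997) turned informant learners for indexed families, making at most $m$ mind changes, into classifiable partitions of $2^N$. These partitions have $m+2$ classes, one of which is the complement of the family. Jain (2001) showed that nothing of this form is possible for texts, even for the class $\{N\}$. He concluded that the two tasks are related in a more complicated way for texts than for informants.

These results concern recognizing or splitting a learnable class. We ask whether the task of identifying a class can itself be replaced, without loss, by a classification task.

There is a natural candidate. A rule that turns a grammar into one of $k$ decisions is a *$k$-colouring* of the grammars. It may treat equivalent grammars differently, and it need not be recursive. Give the classifier such a colouring together with data about $L$, and ask for the colour of *some* grammar for $L$. This is a classification problem with $k$ overlapping classes, and any learner for $L$ solves it.

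The converse is much less clear. Each answer carries only $\log_2 k$ bits, and the classifier may rely on different grammars for different colourings. Its convergence time need not be bounded over the uncountably many colourings. Nevertheless we prove the following, for arbitrary classes of r.e. languages.

1. A class is in **TxtEx** iff its four-colour problem is classifiable from texts. This is false for three colours. For **InfEx**, two colours suffice (Theorems 8 and 11). In particular, identification by a learner that converges on all texts is characterized by classifiable partitions of $2^N$ into four classes (Corollary 10).

2. With $2^{2^{m+1}-1}$ colours, identification with at most $m$ mind changes is equivalent to classification with at most $m$ mind changes. For $m\ge1$ this is false with fewer than $2^{2^{m-1}}$ colours. Both statements hold for texts and for informants (Theorems 13 and 15).

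3. If the classifier is promised that all grammars for $L$ have the same colour, we obtain exactly behaviourally correct identification. If it is instead promised that the colouring is recursive, then for texts we obtain exactly vacillatory identification. Two colours suffice in both cases (Theorems 16 and 17).

4. The numbers above refer to the colouring problem. Among arbitrary language-by-language reductions, the difference between texts and informants lies in overlap. **InfEx** reduces to two disjoint classes. **TxtEx** reduces to two overlapping classes, but to no finite number of disjoint classes (Theorems 11 and 18).

The closest earlier results that we know concern bounds on program size and teams. Freivalds and Wiehagen (1979) and Jain and Sharma (1993) showed how to learn from an upper bound on the least correct program. Hoyrup and Rojas (2017) showed that such a bound can replace a program in many decision problems; see also Brattka (2023). For texts, a bound yields only vacillatory identification, so our main step is to extract a single grammar. The negative part of (4) rests on the fact that two-out-of-three teams are stronger than single **TxtEx** learners (Jain and Sharma (1990, 1995)). The colourings of Charikar, Kleinberg and Pabbaraju (2026) serve a different purpose, namely to annotate the examples given to a learner.

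## 2 Notations and identification criteria

For recursion theory we follow Rogers (1967). $N$ is the set of natural numbers, $2^N$ is its power set, and $[k]=\{0,\dots,k-1\}$. We fix an acceptable programming system $\varphi$. The domain of $\varphi_e$ is $W_e$, and $W_{e,n}$ is the part of it enumerated within $n$ steps. $\mathcal E$ is the class of r.e. languages, and $\mathcal L$ ranges over its subclasses. The set of *grammars* for $L$ is
$$G(L)=\{e\mid W_e=L\}.$$
Finite objects are identified with their codes. The tupling functions $\langle\cdots\rangle$ are recursive bijections, increasing in each argument. We write $f[n]$ for the first $n$ terms of a sequence $f$, $\preceq$ for the prefix relation, and $\Lambda$ for the empty sequence. An intersection of no languages is $N$.

The *content* of a sequence is the set of its terms other than the pause symbol $\#$. A *text* for $L\subseteq N$ is an infinite sequence with content $L$. An *informant* for $L$ is one with content $\{(x,1)\mid x\in L\}\cup\{(x,0)\mid x\notin L\}$. The *canonical* informant lists these pairs in order of $x$. We say *presentation* when an argument applies to either kind of data.

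A *machine* is a total recursive map from finite sequences to $N\cup\{?\}$ that never returns to $?$ after a numerical output. A *mind change* of $\mathbf F$ on $T$ is an $n$ with $?\ne\mathbf F(T[n])\ne\mathbf F(T[n+1])$.

**Definition 1 (Gold (1967), Case and Lynes (1982), Case and Smith (1983), Case (1999))** A class $\mathcal L$ belongs to one of the following families if some machine $\mathbf F$ satisfies the stated condition on every text for every $L\in\mathcal L$.

- (a) $\mathbf{TxtEx}$: $\mathbf F$ converges to a member of $G(L)$.
- (b) $\mathbf{TxtEx}_m$: $\mathbf F$ does so with at most $m$ mind changes.
- (c) $\mathbf{TxtBc}$: from some point on, all outputs of $\mathbf F$ are in $G(L)$.
- (d) $\mathbf{TxtFex}$: condition (c) holds, and $\mathbf F$ has only finitely many distinct outputs.

The families $\mathbf{InfEx}$, $\mathbf{InfEx}_m$ and $\mathbf{InfBc}$ are defined likewise with informants.

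**Definition 2 (Wiehagen and Smith (1995), Smith, Wiehagen and Zeugmann (1997))** Let $\mathcal P_0,\dots,\mathcal P_{k-1}\subseteq2^N$. This tuple is in $\mathbf{TxtCL}$ if some machine, on every text for every $A\in\bigcup_c\mathcal P_c$, converges to a $c$ with $A\in\mathcal P_c$. It is in $\mathbf{TxtCL}_m$ if this can be done with at most $m$ mind changes. The families $\mathbf{InfCL}$ and $\mathbf{InfCL}_m$ are defined likewise.

As in Jain (2001, Definition 3), the classes need not be disjoint, and their members need not be r.e.

**Definition 3** A *scheme* $\mathcal P$ with $k$ classes assigns to each $L\in\mathcal E$ a tuple $(\mathcal P_c(L))_{c<k}$ of subsets of $2^N$. Put
$$\mathcal P(\mathcal L)=\Bigl(\bigcup_{L\in\mathcal L}\mathcal P_c(L)\Bigr)_{c<k}.$$
The scheme is *disjoint* if the classes of $\mathcal P(\mathcal E)$ are pairwise disjoint. It *characterizes* a text criterion $\mathbf I$ if, for every $\mathcal L\subseteq\mathcal E$,
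$$\mathcal L\in\mathbf I\iff\mathcal P(\mathcal L)\in\mathbf{TxtCL}.$$
For an informant criterion we use $\mathbf{InfCL}$ instead.

**Definition 4** A *$k$-colouring* is any function $H:N\to[k]$. Let
$$L\oplus H=\{2x\mid x\in L\}\cup\{2\langle e,H(e)\rangle+1\mid e\in N\}.$$
With $H$ ranging over the $k$-colourings, define three schemes:

- (a) $\mathrm{Some}^k_c(L)=\{L\oplus H\mid c\in H(G(L))\}$.
- (b) $\mathrm{All}^k_c(L)=\{L\oplus H\mid H(G(L))=\{c\}\}$.
- (c) $\mathrm{Rec}^k_c(L)=\{L\oplus H\mid H\text{ is recursive and }c\in H(G(L))\}$.

In each case, a classifier for $k$ colours also works for fewer colours.

A presentation $T$ of $L$ and the values of $H$ can be merged effectively into a presentation of $L\oplus H$. Conversely, a presentation of $L$ and the values of $H$ can be read off any presentation of $L\oplus H$. Neither translation adds mind changes. We therefore regard classifiers for such inputs as machines $\mathbf M(T[n],H[n])$ with two arguments of equal length.

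## 3 Results

We begin with three lemmas. The first gives the easy direction of our equivalences.

**Lemma 5** *Let $k\ge1$. If $\mathcal L\in\mathbf{TxtEx}$, then $\mathrm{Some}^k(\mathcal L)\in\mathbf{TxtCL}$. If $\mathcal L\in\mathbf{TxtEx}_m$, then $\mathrm{Some}^k(\mathcal L)\in\mathbf{TxtCL}_m$. If $\mathcal L\in\mathbf{TxtBc}$, then $\mathrm{All}^k(\mathcal L)\in\mathbf{TxtCL}$. The same holds for informants.*

PROOF. Given a learner $\mathbf F$, let $j\le n$ be greatest such that $\mathbf F(T[j])$ is a number below $n$. Put $\mathbf M(T[n],H[n])=H(\mathbf F(T[j]))$, or $?$ if there is no such $j$. On presentations of members of $\mathcal L$, the number $j$ is nondecreasing in $n$ and tends to infinity. All the assertions follow. ■

The second lemma adapts the locking sequences of Blum and Blum (1975). A *box* is a set of colourings $\mathcal H=\prod_{e\in N}P_e$, where $\emptyset\ne P_e\subseteq[k]$. A pair $(\tau,\sigma)$ of sequences of equal length is *admissible* for $(L,\mathcal H)$ if $\tau$ begins a presentation of $L$ and $\sigma$ begins a member of $\mathcal H$. It is a *lock* of $\mathbf M$ for $(L,\mathcal H)$ if, moreover, $\mathbf M$ has the value $\mathbf M(\tau,\sigma)$ on all its admissible extensions.

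Consider a property of finite objects that depends on $L$. We call it *decidable in the limit* if one algorithm, given an object and a presentation of any $L\subseteq N$, converges to the correct truth value. The least object with such a property, if one exists, can be found in the limit.

**Lemma 6**

- (a) *If $\mathbf M$ converges on $(T,H)$ for every presentation $T$ of $L$ and every $H\in\mathcal H$, then it has a lock for $(L,\mathcal H)$.*
- (b) *In the case of texts, with $L$ r.e. and $\mathcal H=[k]^N$, convergence for recursive $H$ suffices in (a).*
- (c) *For recursive boxes, being a lock is decidable in the limit, uniformly in the box.*

PROOF. Suppose there is no lock, and fix a presentation $T_0$ of $L$. Start with the empty pair. At step $n$, pass to an admissible extension on which $\mathbf M$ has a different value. Then append $T_0(n)$ to the first component and an allowed colour to the second. In the limit we obtain a presentation of $L$ and a member of $\mathcal H$ on which $\mathbf M$ diverges. This proves (a).

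Under the assumptions of (b), we may take $T_0$ recursive, and admissibility is r.e. The construction is then effective, so the colouring it produces is recursive.

For (c), at stage $n$ check that the pair is admissible with respect to the data in $T[n]$. Then test the finitely many extensions of length at most $n$ that use only these data. ■

The third lemma converts partial information about grammars into a learner. Part (a) is essentially due to Freivalds and Wiehagen (1979) and Jain and Sharma (1993).

**Lemma 7** *Let a recursive map assign to each finite object $w$ a finite set $B(w)\subseteq N$, called its block. Let "$w$ is good for $L$" be decidable in the limit. Suppose that, for every $L\in\mathcal L$, the block of every good object meets $G(L)$.*

- (a) *If every $L\in\mathcal L$ has a good object, then $\mathcal L\in\mathbf{TxtFex}$ in the case of texts, and $\mathcal L\in\mathbf{InfEx}$ in the case of informants.*
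- (b) *In the case of texts, suppose that every $L\in\mathcal L$ satisfies*
$$\text{every }X:N\to\{0,1\}\text{ is constant on the block of some good object.}\tag{1}$$
*Then $\mathcal L\in\mathbf{TxtEx}$. The learner converges on all texts for every $L\subseteq N$ that satisfies (1).*

PROOF. (a) Find in the limit the block $B$ of the least good object. An informant allows us to determine in the limit which $e\in B$ satisfy $W_e\subseteq L$. The union of these $W_e$ is $L$.

Given a text $T$, output at stage $n$ an $e\in B$ for which $W_{e,n}$ and $\mathrm{content}(T[n])$ agree on the longest initial segment of $[n]$. This length tends to infinity for $e\in G(L)$, and is bounded for every other $e$. So almost all outputs lie in $B\cap G(L)$.

(b) Call a finite set $S$ of objects *complete* if every $X:N\to\{0,1\}$ is constant on $B(w)$ for some $w\in S$. This is decidable, since only finitely many values of $X$ matter. By (1) and the compactness of $\{0,1\}^N$, there is a complete set of good objects. The learner finds the least such $S$ in the limit, and outputs a grammar, computed from $S$, for
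$$\bigcup_{w\in S}\ \bigcap_{e\in B(w)}W_e .$$

Let $L\in\mathcal L$. Each intersection is contained in $L$, since each block meets $G(L)$. Now take $X$ to be the characteristic function of $G(L)$. It is constant on some block from $S$. That block meets $G(L)$, and hence is contained in $G(L)$. The corresponding intersection equals $L$. ■

We can now prove the main equivalence. The four colours are used as two bits. The first bit records an arbitrary $X$. The second remains free, and lets us avoid any given colour from some point on.

**Theorem 8**

- (a) *For every $k\ge4$, $\mathrm{Some}^k$ characterizes $\mathbf{TxtEx}$.*
- (b) *For every $k\ge2$, $\mathrm{Some}^k$ characterizes $\mathbf{InfEx}$.*

PROOF. By Lemma 5, it remains to obtain a learner from a classifier $\mathbf M$. In both parts the objects are pairs $(\tau,\sigma)$, with blocks
$$B(\tau,\sigma)=\{e<|\sigma|\mid\sigma(e)=\mathbf M(\tau,\sigma)\}.\tag{2}$$

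Let $L\in\mathcal L$, and let $(\tau,\sigma)$ be a lock for $(L,\mathcal H)$, where every factor of $\mathcal H$ has at least two elements. Put $v=\mathbf M(\tau,\sigma)$. Extend $\sigma$ to some $H\in\mathcal H$ that avoids $v$ from $|\sigma|$ on, and extend $\tau$ to a presentation of $L$. On this input $\mathbf M$ converges to $v$, so some grammar for $L$ has colour $v$. Hence *the block of such a lock meets $G(L)$.*

For (b) we may take $k=2$. Call a pair good if it is a lock for $(L,[2]^N)$. Lemmas 6 and 7(a) give $\mathcal L\in\mathbf{InfEx}$.

For (a) we may take $k=4$. For $X:N\to\{0,1\}$, let
$$\mathcal H_X=\{H\in[4]^N\mid\lfloor H(e)/2\rfloor=X(e)\text{ for all }e\}.$$
Call a pair *good* for $L$ if it is a lock for $(L,\mathcal H_X)$ for some $X$. For $L\in\mathcal L$, the block of every good pair meets $G(L)$, as just shown. By Lemma 6(a), every $X$ has a lock for $(L,\mathcal H_X)$. All members of its block have the same colour, so $X$ is constant on that block. Thus (1) holds.

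**Claim 9** *Being good is decidable in the limit.*

PROOF. Write $\lfloor\sigma/2\rfloor$ for the sequence obtained by halving and rounding down each term of $\sigma$. At stage $n\ge|\sigma|$ on a text $T$ for $L$, guess that $(\tau,\sigma)$ is good iff $\mathrm{content}(\tau)\subseteq\mathrm{content}(T[n])$ and some $\xi\in\{0,1\}^n$ satisfies the following two conditions.

- (i) $\lfloor\sigma/2\rfloor\preceq\xi$.
- (ii) $\mathbf M(\tau',\sigma')=\mathbf M(\tau,\sigma)$ for every extension $(\tau',\sigma')$ of length at most $n$ with $\mathrm{content}(\tau')\subseteq\mathrm{content}(T[n])$ and $\lfloor\sigma'/2\rfloor\preceq\xi$.

This is a finite test. If the pair is good by virtue of $X$, then $\xi=X[n]$ passes it for all large $n$.

Conversely, suppose it is passed at infinitely many stages $n$, by strings $\xi_n$. By König's lemma there is an $X$ each of whose prefixes begins infinitely many $\xi_n$. The pair is admissible for $(L,\mathcal H_X)$, and each of its admissible extensions is tested in (ii) at one of these stages. So the pair is a lock for $(L,\mathcal H_X)$. □

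Lemma 7(b) now gives $\mathcal L\in\mathbf{TxtEx}$. ■

By Jain (2001), the complement of a learnable class cannot in general be one of the classes of a text-classifiable partition of $2^N$. The following statement about such partitions does hold, and it is an equivalence. Every class in $\mathbf{TxtEx}_m$ satisfies its condition (a), since a learner can be frozen after $m$ mind changes.

**Corollary 10** *The following are equivalent for $\mathcal L\subseteq\mathcal E$.*

- (a) *$\mathcal L$ is $\mathbf{TxtEx}$-identified by a machine that converges on every text for every subset of $N$.*
- (b) *There is a partition $(\mathcal P_0,\dots,\mathcal P_3)\in\mathbf{TxtCL}$ of $2^N$ such that, for all $L\in\mathcal L$ and all 4-colourings $H$, if $L\oplus H\in\mathcal P_c$ then $c\in H(G(L))$.*

PROOF. Assume (b). The classifier converges on every $(T,H)$. So in the proof of Theorem 8(a), condition (1) holds for every $L\subseteq N$, and Lemma 7(b) gives (a).

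Assume that $\mathbf F$ witnesses (a), and read $?$ as $0$. For $A\subseteq N$, Lemma 6 with one colour shows that $\mathbf F$ has a lock for $\{x\mid2x\in A\}$. Let $e(A)$ be its value on the least lock. Put $A$ into $\mathcal P_c$ for the least $c<4$ with $2\langle e(A),c\rangle+1\in A$, and into $\mathcal P_0$ if there is none. Both $e(A)$ and $c$ can be found in the limit from a text for $A$. If $A=L\oplus H$ with $L\in\mathcal L$, then $e(A)\in G(L)$ and $c=H(e(A))$. ■

Next we show that neither the fourth colour nor the overlap can be removed from Theorem 8(a).

**Theorem 11** *There is a class $\mathcal K\subseteq\mathcal E$ such that*

- (a) *$\mathcal K\notin\mathbf{TxtEx}$,*
- (b) *$\mathrm{Some}^3(\mathcal K)\in\mathbf{TxtCL}$,*
- (c) *if $\mathcal P$ is a disjoint scheme with $\mathcal P(\mathcal L)\in\mathbf{TxtCL}$ for all $\mathcal L\in\mathbf{TxtEx}$, then $\mathcal P(\mathcal K)\in\mathbf{TxtCL}$.*

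*Thus $\mathbf{TxtEx}$ is characterized neither by $\mathrm{Some}^k$ with $k\le3$ nor by any disjoint scheme.*

PROOF. Let $A_b(L)=\{e\mid\langle b,e\rangle\in L\}$. We regard $A_0(L)$ and $A_1(L)$ as two lists of grammars, and $A_2(L)$ as a set of flags. Let $\mathcal K$ consist of the r.e. languages $L$ for which both lists are infinite and one of the following holds.

- (i) $A_0(L)\cup A_1(L)\subseteq G(L)$.
- (ii) $A_2(L)$ has a greatest element. If $b$ is its parity, then $A_b(L)\subseteq G(L)$ and $A_{1-b}(L)-G(L)$ is finite.

In both cases one list is entirely correct, and the other is correct with finitely many exceptions.

**Claim 12** $\mathcal K\notin\mathbf{TxtEx}$.

PROOF. Let $\mathbf F$ be any machine. By the operator recursion theorem (Case (1974)), there is a one-one recursive function $p$ such that the grammars $p(s,a,b,n)$, for $s,n\in N$ and $a,b\in\{0,1\}$, behave as described below. Put
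$$E_{s,a}=\{\langle2,2s+a\rangle\}\cup\{\langle b,p(s,a,b,n)\rangle\mid b\in\{0,1\},\ n\in N\}.$$

Stage $s$ begins with a finite sequence $\tau_s$, where $\tau_0=\Lambda$. Its content $D_s$ is a subset of $\bigcup_{r<s}(E_{r,0}\cup E_{r,1})$, and includes everything enumerated so far by any of these grammars.

*Stage $s$.* For each $a\in\{0,1\}$, gradually enumerate $L_{s,a}=D_s\cup E_{s,a}$ into $W_e$ for all
$$e\in A_a(D_s)\cup\{p(s,a,b,n)\mid b\in\{0,1\},\ n\in N\}.$$
The two sets of grammars are disjoint, as $p$ is one-one. Meanwhile, search for a $\tau\succeq\tau_s$ with $\mathrm{content}(\tau)\subseteq L_{s,0}\cup L_{s,1}$ and $\mathbf F(\tau)\ne\mathbf F(\tau_s)$.

If one is found, stop the enumerations. Obtain $\tau_{s+1}$ by appending to $\tau$ the finitely many numbers enumerated so far, and also $\langle b,p(s,0,b,0)\rangle$ for $b=0,1$. Enumerate $D_{s+1}$ into $W_e$ for every $e\in A_0(D_{s+1})\cup A_1(D_{s+1})$, and go to stage $s+1$.

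Suppose every stage ends, and let $L=\bigcup_sD_s$. Both lists of $L$ are infinite, and every listed grammar enumerates exactly $L$. So $L\in\mathcal K$ by (i), but $\mathbf F$ diverges on the text $\bigcup_s\tau_s$.

Suppose stage $s$ does not end. Then $L_{s,a}$ has greatest flag $2s+a$, and all its listed grammars outside the finite set $A_{1-a}(D_s)$ are correct. So the distinct languages $L_{s,0}$ and $L_{s,1}$ are in $\mathcal K$ by (ii). On texts for either of them that extend $\tau_s$, the machine $\mathbf F$ converges to $\mathbf F(\tau_s)$. It therefore fails on one of them. □

For (b), the nonempty sets $H(A_0(L))$ and $H(A_1(L))$ can be found in the limit. If they intersect, output their least common colour. This is correct because one list is entirely correct. If they are disjoint, one of them is a singleton, since there are only three colours. Output the colour of the first such singleton. It is the colour of every member of an infinite list, and almost all those members are grammars for $L$.

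For (c), let $\mathcal K_b=\{L\in\mathcal K\mid\min A_b(L)\in G(L)\}$ for $b=0,1$, and let $\mathcal K_2$ consist of the members of $\mathcal K$ that satisfy (ii). Each of these classes is in $\mathbf{TxtEx}$. For $\mathcal K_2$, the greatest flag indicates which list to use. Every $L\in\mathcal K$ belongs to at least two of the three classes.

Run classifiers for $\mathcal P(\mathcal K_0)$, $\mathcal P(\mathcal K_1)$ and $\mathcal P(\mathcal K_2)$ in parallel. On a text for a member of $\mathcal P_c(L)$ with $L\in\mathcal K$, at least two of them converge to a correct answer. By disjointness that answer is $c$. Their majority vote therefore classifies $\mathcal P(\mathcal K)$. ■

We turn to bounded mind changes. A classifier may spend its mind changes at different times on different colourings, while the learner has only $m$ in total. The learner below changes its mind only when the classifier has made a further mind change on a sufficiently rich family of colourings.

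**Theorem 13** *Let $m\in N$ and $k\ge2^{2^{m+1}-1}$. For every $\mathcal L\subseteq\mathcal E$,*
$$\mathcal L\in\mathbf{TxtEx}_m\iff\mathrm{Some}^k(\mathcal L)\in\mathbf{TxtCL}_m .$$
*The same holds for $\mathbf{InfEx}_m$ and $\mathbf{InfCL}_m$.*

PROOF. One direction is Lemma 5. For the other, let $V_d$ be the set of maps from the binary strings of length less than $d$ to $\{0,1\}$. It has $2^{2^d-1}$ elements. For $v\in V_d$ and $|\nu|\le d$, define $v^\nu\in V_{d-|\nu|}$ by $v^\nu(\mu)=v(\nu\mu)$. We apply this operation termwise to sequences.

We may take $V=V_{m+1}$ as the set of colours. Let $\mathbf M$ be a classifier with at most $m$ mind changes, with outputs in $V\cup\{?\}$. Fix a presentation $T$ of some $L\in\mathcal L$.

For $i\le m$, an *$i$-witness* is a pair $(\nu,\sigma)$ with $\nu\in\{0,1\}^i$ and $\sigma\in V^n$, for some $n$, such that

- $v=\mathbf M(T[n],\sigma)$ is not $?$, and
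- $\mathbf M$ makes at least $i$ mind changes while reading $(T[n],\sigma)$.

For such a witness put $b=1-v(\nu)$. Its *trace* is $\sigma^\nu$, its *exit* is $\sigma^{\nu b}$, and its *block* is
$$B=\{e<n\mid\sigma(e)(\nu)=v(\nu)\}.$$

A set of finite sequences *covers* $V_d^N$ if every member of $V_d^N$ extends one of them. For finite sets this is decidable. Call level $i$ *complete* if the traces of the $i$-witnesses cover $V_{m+1-i}^N$. By compactness, finitely many witnesses then suffice, so completeness is discovered from a finite part of $T$. Level $0$ is complete, because $\mathbf M$ eventually outputs a colour on every colouring.

Whenever the learner discovers a complete level $i$ higher than all it has used before, it fixes a finite set $S$ of $i$-witnesses whose traces cover $V_{m+1-i}^N$. It then conjectures a grammar for the set of all $x$ such that
$$\text{the exits of those witnesses in }S\text{ with }x\in\bigcap_{e\in B}W_e\text{ cover }V_{m-i}^N.\tag{3}$$
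Condition (3) is a monotone function of finitely many conditions $x\in W_e$, so such a grammar can be computed. There are $m+1$ levels, and hence at most $m$ mind changes.

Let $i$ be the highest complete level, and let $S$ be the set chosen for it. If $i<m$, fix $y^*\in V_{m-i}^N$ that extends the trace of no $(i+1)$-witness. If $i=m$, let $y^*$ be the only member of $V_0^N$.

**Claim 14** *If $y^*$ extends the exit of an $i$-witness, then the block of that witness meets $G(L)$.*

PROOF. Let the witness be $(\nu,\sigma)$, with $n,v,b$ as above, and suppose its block misses $G(L)$. Extend $\sigma$ to a colouring $H$ such that, for all $e\ge n$,
$$H(e)(\nu)=b\quad\text{and}\quad H(e)^{\nu b}=y^*(e).$$
These requirements concern different arguments of $H(e)$, so they are compatible. We have $H^{\nu b}=y^*$.

Every $e\in G(L)$ satisfies $H(e)(\nu)=b\ne v(\nu)$. So $v$ is not a correct answer on $(T,H)$, and $\mathbf M$ makes a further mind change, say by time $n'$. If $i=m$, this exceeds its bound. If $i<m$, then $(\nu b,H[n'])$ is an $(i+1)$-witness whose trace is extended by $y^*$. Both are impossible. □

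Suppose $x$ satisfies (3). Then $y^*$ extends the exit of a witness with $x\in\bigcap_{e\in B}W_e$. By Claim 14, $x\in L$.

Conversely, let $x\in L$ and $y\in V_{m-i}^N$. Define $z\in V_{m+1-i}^N$ by
$$z(e)(\Lambda)=1\iff e\in G(L),\qquad z^{0}=y,\qquad z^{1}=y^*.$$
Choose $(\nu,\sigma)\in S$ whose trace is extended by $z$, and let $v$ be the associated output of $\mathbf M$. If $v(\nu)=0$, then its block misses $G(L)$ and its exit is extended by $y^*$. This contradicts Claim 14. So $v(\nu)=1$. The block is then contained in $G(L)$, and the exit is extended by $y$. As $y$ was arbitrary, $x$ satisfies (3). Thus the last conjecture is a grammar for $L$. ■

The doubly exponential number of colours cannot be avoided.

**Theorem 15** *For every $m\ge1$ there is a class $\mathcal L$ of finite languages such that*

- (a) *$\mathrm{Some}^k(\mathcal L)\in\mathbf{TxtCL}_m$ for all $1\le k<2^{2^{m-1}}$,*
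- (b) *$\mathcal L\notin\mathbf{InfEx}_m$.*

PROOF. Let $U=\{0,1\}^{m-1}$, and let $Z$ be the set of the $2^{2^{m-1}}$ maps from $U$ to $\{0,1\}$. A *header* $h$ lists a grammar $a_w$ for each $w\in\{0,1\}^{m+1}$ and a grammar $d_z$ for each $z\in Z$. A *position* is a binary string of length at most $m+1$.

Given a header, we attach a nonempty set of grammars to each position. For $u\in U$ and $b\in\{0,1\}$, let
$$\Gamma_{u0}=\{d_z\mid z\in Z\},\qquad\Gamma_{u0b}=\{d_z\mid z(u)=b\}.$$
For every other position $\pi$, let $\Gamma_\pi=\{a_w\mid\pi\preceq w\}$. The class $\mathcal L$ consists of the languages
$$L=\{\langle h,\rho,t_\rho\rangle\mid\rho\preceq\pi\}$$
that satisfy $\Gamma_\pi\subseteq G(L)$, where $h$ is a header, $\pi$ is a position, and the $t_\rho$ are numbers.

(a) The classifier waits until it knows $h$ and the colours of all grammars in $h$. There are distinct $z,z'\in Z$ with $H(d_z)=H(d_{z'})$. Choose $u$ with $z(u)\ne z'(u)$, and let $\pi^*=u0$. Assign to each position $\pi$ a colour $c(\pi)\in H(\Gamma_\pi)$ as follows.

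- Put $c(\pi^*)=c(\pi^*0)=c(\pi^*1)=H(d_z)$.
- For each proper prefix $\nu$ of $\pi^*$, let $\nu'$ be the child of $\nu$ that is not a prefix of $\pi^*$. Then $\Gamma_{\nu'}\subseteq\Gamma_\nu$. Give $\nu$ and $\nu'$ the same colour from $H(\Gamma_{\nu'})$.
- At all other positions choose any colour from $H(\Gamma_\pi)$.

The classifier outputs $c(\rho)$ for the longest position $\rho$ seen so far. Its final answer is correct. Each path from $\Lambda$ to a leaf has $m+1$ edges, and it either passes through $\pi^*$ or uses an edge from some $\nu$ to $\nu'$. So $c$ is constant on at least one of its edges, and there are at most $m$ mind changes.

(b) Suppose $\mathbf F$ identifies $\mathcal L$ in the limit from informants. By the operator recursion theorem, choose a header $h$ of pairwise distinct grammars that behave as follows.

Begin with $\pi=\Lambda$ and $L=\{\langle h,\Lambda,0\rangle\}$, and let all grammars in $\Gamma_\Lambda$ enumerate $L$. Wait for an initial segment $\tau$ of the canonical informant for $L$ with $\mathbf F(\tau)\ne{?}$. It must appear, since otherwise $L$ is in $\mathcal L$ and is not identified.

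We maintain the following invariant: $\tau$ begins the canonical informant for $L$, and every grammar in any $\Gamma_\rho$ with $\rho\succeq\pi$ has so far enumerated a subset of $L$. While $|\pi|\le m$, do the following. For $b=0,1$, let all grammars in $\Gamma_{\pi b}$ enumerate
$$L_b=L\cup\{\langle h,\pi b,|\tau|\rangle\}.$$
The new element is at least $|\tau|$, so $\tau$ begins the canonical informants for both $L_0$ and $L_1$. Search for a $b$ and an initial segment $\tau'\succeq\tau$ of the canonical informant for $L_b$ with $\mathbf F(\tau')\ne\mathbf F(\tau)$.

The search succeeds. Otherwise, as $\Gamma_{\pi0}$ and $\Gamma_{\pi1}$ are disjoint, $L_0$ and $L_1$ would be distinct members of $\mathcal L$ on which $\mathbf F$ has the same limit. Replace $(\pi,L,\tau)$ by $(\pi b,L_b,\tau')$. The invariant persists, because $\Gamma_{\pi(1-b)}$ is disjoint from every $\Gamma_\rho$ with $\rho\succeq\pi b$.

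After $m+1$ rounds we have a language in $\mathcal L$ on whose canonical informant $\mathbf F$ makes at least $m+1$ mind changes. ■

Since $\mathbf{TxtCL}_m\subseteq\mathbf{InfCL}_m$ and $\mathbf{TxtEx}_m\subseteq\mathbf{InfEx}_m$, Theorem 15 applies to both kinds of data. For $m\ge1$, the least $k$ for which the equivalence in Theorem 13 holds thus lies between $2^{2^{m-1}}$ and $2^{2^{m+1}-1}$.

The two other schemes of Definition 4 give the two standard relaxations of identification in the limit.

**Theorem 16** *For every $k\ge2$, the disjoint scheme $\mathrm{All}^k$ characterizes $\mathbf{TxtBc}$ and $\mathbf{InfBc}$.*

PROOF. By Lemma 5, it suffices to construct a learner from a classifier $\mathbf M$ for $\mathrm{All}^2(\mathcal L)$. We may assume that $\mathbf M$ has values in $\{0,1\}$. Fix a presentation $T$ of some $L\in\mathcal L$.

For $\sigma\in\{0,1\}^n$, let $s(\sigma)$ be the least $s$ such that $\mathbf M(T[j],\sigma[j])$ is constant for $s\le j\le n$. Order $\{0,1\}^n$ coordinatewise. For $\zeta\in\{0,1\}^n$ define
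$$\alpha_1(\zeta)=\min\{s(\sigma)\mid\sigma\le\zeta,\ \mathbf M(T[n],\sigma)=1\},$$
$$\alpha_0(\zeta)=\min\{s(\sigma)\mid\sigma\ge\zeta,\ \mathbf M(T[n],\sigma)=0\},$$
where $\min\emptyset=\infty$. Let $\zeta_x\in\{0,1\}^n$ have $\zeta_x(e)=1$ iff $x\in W_e$. On $T[n]$ the learner conjectures a grammar for
$$\{x\mid\alpha_1(\zeta_x)<\alpha_0(\zeta_x)\}.$$
The inequality is preserved when $\zeta_x$ increases, so such a grammar can be computed from $T[n]$.

Let $\chi$ be the characteristic function of $G(L)$. Choose $s_0$ such that, from time $s_0$ on, $\mathbf M$ outputs $1$ on $(T,\chi)$ and $0$ on $(T,1-\chi)$. For each $v\in\{0,1\}$, the 2-colourings that are constantly $v$ on $G(L)$ form a compact set, and $\mathbf M$ converges to $v$ on each of them. Hence there is an $n_0\ge s_0$ such that, for both $v$ and every such colouring, $\mathbf M$ outputs $v$ at some time between $s_0$ and $n_0$.

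Let $n\ge n_0$. If $x\in L$, then $\zeta_x\ge\chi[n]$, so $\alpha_1(\zeta_x)\le s_0$. Moreover, every $\sigma\ge\zeta_x$ extends to a colouring that is constantly $1$ on $G(L)$. If $\mathbf M(T[n],\sigma)=0$, the choice of $n_0$ therefore gives $s(\sigma)>s_0$. Thus $\alpha_1(\zeta_x)\le s_0<\alpha_0(\zeta_x)$.

If $x\notin L$, then $\zeta_x\le(1-\chi)[n]$, and symmetrically $\alpha_0(\zeta_x)\le s_0<\alpha_1(\zeta_x)$. So every conjecture from time $n_0$ on is a grammar for $L$. ■

**Theorem 17** *For every $k\ge2$, $\mathrm{Rec}^k$ characterizes $\mathbf{TxtFex}$.*

PROOF. Suppose $\mathbf M$ classifies $\mathrm{Rec}^k(\mathcal L)$ from texts. By Lemma 6(b), every $L\in\mathcal L$ has a lock for $(L,[k]^N)$. The block (2) of any such lock $(\tau,\sigma)$ meets $G(L)$, since we can extend $\sigma$ recursively by a constant colour other than $\mathbf M(\tau,\sigma)$. Lemmas 6(c) and 7(a) give $\mathcal L\in\mathbf{TxtFex}$.

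Conversely, let $\mathcal L\in\mathbf{TxtFex}$. On a text for $L\in\mathcal L$, the greatest conjecture made so far converges to some $b\ge\min G(L)$. Let $q$ be a recursive function with $W_{q(x)}=W_{\varphi_x(x)}$ whenever $\varphi_x(x)$ is defined. Say that a colour $c$ is *certified for $i$* if some $x$ satisfies $\varphi_x(x)=i$ and $H(q(x))=c$. This is discovered in finite time when it is true, and it implies $c\in H(G(W_i))$.

If $H$ is recursive, some colour is certified for all $i$. Otherwise, choose for each $c$ an $i_c$ for which $c$ is not certified. Let $x$ be a program for the recursive function $y\mapsto i_{H(q(y))}$, and let $c=H(q(x))$. Then $\varphi_x(x)=i_c$, so $c$ is certified for $i_c$, a contradiction.

The classifier can therefore converge to the least colour that is certified for all $i\le b$. This colour belongs to $H(G(L))$. ■

Since $\mathbf{TxtEx}\ne\mathbf{TxtFex}$ (Case (1999)), nonrecursive colourings are essential in Theorem 8(a). We finish by completing the comparison between texts and informants for arbitrary schemes.

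**Theorem 18**

- (a) *There is a disjoint scheme with two classes that characterizes both $\mathbf{InfEx}$ and $\mathbf{TxtFex}$.*
- (b) *There is a scheme with two overlapping classes that characterizes $\mathbf{TxtEx}$.*

PROOF. All colourings in this proof are 2-colourings, and classifiers have values in $\{0,1\}$.

(a) Put $L\oplus H$ into $\mathcal P_1(L)$ if $H$ has infinitely many ones, and into $\mathcal P_0(L)$ if it has at most $\min G(L)$ ones. Given a learner, output $1$ iff the number of ones seen exceeds the greatest conjecture so far. This classifies $\mathcal P(\mathcal L)$.

Conversely, let $\mathbf M$ classify $\mathcal P(\mathcal L)$, and let $L\in\mathcal L$. Call $(\tau,\sigma)$ good if it is a lock for $(L,[2]^N)$ with value $1$. A good pair exists. Otherwise every admissible pair has an admissible extension with value $0$. Alternately passing to such an extension and appending a $1$ together with the next datum, we would obtain an input in class $1$ on which $\mathbf M$ outputs $0$ infinitely often.

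If $(\tau,\sigma)$ is good, then $\sigma$ followed by zeros does not give an input in class $0$. So $|\sigma|>\min G(L)$. Lemma 7(a) applies with the block $\{e\mid e<|\sigma|\}$.

(b) Here the colours of the grammars are themselves given in the limit. Call $J$ *convergent* if $J^\infty(e)=\lim_tJ(\langle e,t\rangle)$ exists for every $e$. Put
$$\mathcal P_c(L)=\{L\oplus J\mid J\text{ is convergent and }c\in J^\infty(G(L))\}.$$
A learner gives a classifier, which outputs the latest known value $J(\langle e,t\rangle)$ for the current conjecture $e$.

Conversely, let $\mathbf M$ classify $\mathcal P(\mathcal L)$, and let $L\in\mathcal L$. For binary strings $\sigma$ and $\xi$, let $\mathcal H_{\sigma,\xi}$ be the box of all $J\succeq\sigma$ such that $J(\langle e,t\rangle)=\xi(e)$ whenever $e<|\xi|$ and $\langle e,t\rangle\ge|\sigma|$. Call $(\tau,\sigma,\xi)$ good if $(\tau,\sigma)$ is a lock for $(L,\mathcal H_{\sigma,\xi})$. This is decidable in the limit by Lemma 6(c).

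With $v=\mathbf M(\tau,\sigma)$, let the block of the triple be $\{e<|\xi|\mid\xi(e)=v\}$. The block of a good triple meets $G(L)$, as we see by setting all unconstrained values of $J$ to $1-v$.

For every $X:N\to\{0,1\}$ there is a good triple with $\xi\preceq X$. Otherwise, carry out the construction of Lemma 6, using at step $n$ the box $\mathcal H_{\sigma,X[n]}$ for the current $\sigma$. It produces a text for $L$ and a convergent $J$, with $J^\infty=X$, on which $\mathbf M$ diverges. Hence (1) holds, and Lemma 7(b) gives $\mathcal L\in\mathbf{TxtEx}$. ■

## 4 Acknowledgements

Describing an object by the values that all finite-valued functions take on it is the idea behind the long code of Bellare, Goldreich and Sudan (1998), although no result about that code is used here. Claim 12 is a diagonalization of the kind familiar from vacillatory and team learning (Case (1999), Jain and Sharma (1995)).

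## References

- Bellare, M., Goldreich, O., and Sudan, M. (1998). Free bits, PCPs, and nonapproximability: towards tight results. *SIAM Journal on Computing*, 27, 804–915.
- Blum, L. and Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control*, 28, 125–155.
- Brattka, V. (2023). On the complexity of computing Gödel numbers. arXiv:2302.04213.
- Case, J. (1974). Periodicity in generations of automata. *Mathematical Systems Theory*, 8, 15–32.
- Case, J. (1999). The power of vacillation in language learning. *SIAM Journal on Computing*, 28, 1941–1969.
- Case, J., Kinber, E., Sharma, A., and Stephan, F. (2004). On the classification of recursive languages. *Information and Computation*, 192, 15–40.
- Case, J. and Lynes, C. (1982). Machine inductive inference and language identification. In *Automata, Languages and Programming*, volume 140 of *Lecture Notes in Computer Science*, (pp. 107–115). Springer-Verlag.
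- Case, J. and Smith, C. (1983). Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25, 193–220.
- Charikar, M., Kleinberg, J., and Pabbaraju, C. (2026). Globally consistent coloring schemes for language identification. arXiv:2607.11606.
- Freivalds, R. and Wiehagen, R. (1979). Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15, 179–185.
- Gold, E. M. (1967). Language identification in the limit. *Information and Control*, 10, 447–474.
- Hoyrup, M. and Rojas, C. (2017). On the information carried by programs about the objects they compute. *Theory of Computing Systems*, 61, 1214–1236.
- Jain, S. (2001). On an open problem in classification of languages. *Journal of Experimental and Theoretical Artificial Intelligence*, 13, 113–118.
- Jain, S. and Sharma, A. (1990). Language learning by a "team". In *Automata, Languages and Programming*, volume 443 of *Lecture Notes in Computer Science*, (pp. 153–166). Springer-Verlag.
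- Jain, S. and Sharma, A. (1993). Learning with the knowledge of an upper bound on program size. *Information and Computation*, 102, 118–166.
- Jain, S. and Sharma, A. (1995). On aggregating teams of learning machines. *Theoretical Computer Science*, 137, 85–108.
- Jain, S. and Stephan, F. (2007). Mitotic classes. Technical Report TRB8/07, School of Computing, National University of Singapore.
- Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.
- Smith, C., Wiehagen, R., and Zeugmann, T. (1997). Classifying predicates and languages. *International Journal of Foundations of Computer Science*, 8, 15–41.
- Wiehagen, R. and Smith, C. H. (1995). Generalization versus classification. *Journal of Experimental and Theoretical Artificial Intelligence*, 7, 163–174.
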